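# A Short Proof of the Global Convergence of Jacobi-Type Algorithms for Robust Approximate Diagonalization of Cumulant Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the $\ell_1$-norm of the diagonal of a cumulant tensor over the unitary or orthogonal group is a classical approach to independent component analysis (ICA). Li, Cai, Ding and Usevich recently introduced the Jacobi-SubG algorithm for this problem. Using the nonsmooth Łojasiewicz inequality, they proved that its iterates converge whenever the subproblem solvers satisfy a uniform sufficient-ascent estimate. We give a shorter proof of the same theorem, for all orders and both fields, which invokes neither a Łojasiewicz inequality nor subdifferential calculus. Phase variables turn the objective into a polynomial on a compact manifold, and the curve selection lemma provides one analytic arc whose parameter bounds the steps of the algorithm. We also give short proofs of the ascent estimate for the four third- and fourth-order solvers.

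**Keywords.** independent component analysis, Jacobi-type algorithms, cumulant tensors, curve selection lemma, global convergence

**2020 Mathematics Subject Classification.** 14P10, 15A69, 65K10, 90C26

## 1. Introduction

Let $\mathcal A\in\mathbb C^{n\times\cdots\times n}$ be the cumulant tensor of order $d\ge3$ of a complex random vector, with the first $q$ arguments conjugated, $0\le q\le d$. For a unitary matrix $U=(u_1,\dots,u_n)\in\mathcal U_n$, define the *diagonal contractions*

$$
g_p(U)=\sum_{i_1,\dots,i_d}\mathcal A_{i_1\cdots i_d}\,
\overline{U_{i_1p}}\cdots\overline{U_{i_qp}}\;U_{i_{q+1}p}\cdots U_{i_dp},
\qquad 1\le p\le n.
$$

This paper concerns the *robust approximate diagonalization* problem

$$
\max_{U\in\mathcal U_n} f(U),\qquad f(U)=\sum_{p=1}^n|g_p(U)|. \tag{1}
$$

For whitened observations, two instances of (1) are standard contrasts in ICA [6, 18]:

- (i) the sum of absolute kurtoses, where $d=4$, $q=2$, and every $g_p$ is real-valued;
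- (ii) the sum of absolute skewnesses, where $d=3$ and $q=1$.

For smooth objectives, Jacobi-type methods with gradient-based pair selection were analyzed in [9, 15, 19]. Li, Cai, Ding and Usevich [14] extended them to (1). Their main theorem [14, Theorem 3.4] asserts *global convergence*, that is, convergence of the whole sequence of iterates. Their proof, the only one we know, applies the nonsmooth Łojasiewicz inequality of Bolte, Daniilidis and Lewis [3] to $-f$ plus the indicator function of $\mathcal U_n$. It transfers that inequality to the Riemannian subdifferential and then traps the iterates near an accumulation point, as in [1]. The last step could be replaced by the uniformization in [5], but the nonsmooth inequality would still be needed.

Two classical ideas lead to a more direct argument. The first is to remove nonsmoothness by adding variables. It is used for gradient inequalities in [8] and [16, Appendix B], for $\ell_1$ maximization in [20], and inside one subproblem solver in [14, Sec. 5.2]. The second is to follow the *talweg*, a curve of points at which the gradient is smallest on each level set. This curve underlies Kurdyka's proof of his gradient inequality [11] and the length bounds of D'Acunto and Kurdyka [7]; see also [4], and [12] for discrete trajectories. Lemma 2.3 below is a discrete form of that argument. We claim neither idea as new.

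In this paper, we combine them to obtain the following simplifications.

- We prove the convergence theorem of [14] under the same hypotheses. Beyond calculus, we use only the Tarski–Seidenberg theorem and the curve selection lemma, neither of which concerns gradients. Each step of the algorithm is bounded by a term of a telescoping series. No gradient inequality is quoted, and no nonsmooth chain rule or trapping argument is needed.
- We recover the unconditional result for (i) and (ii) [14, Corollary 3.5], with the same solvers. Their ascent estimates, developed in [14] through four propositions and thirteen lemmas, are proved here in two short propositions.

**Remark 1.1.** In the real case, $\mathcal A$ is real and $\mathcal U_n$ is replaced by the orthogonal group $\mathcal O_n$. Everything below applies to this case once the rotation parameter $s_2$, and with it the third coordinate in Sections 4 and 5, is deleted. The real solvers are described separately where they differ.

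Section 2 introduces the phase variables and proves the key lemma. Section 3 states the algorithm and the convergence results, which are deduced in Appendix A. Sections 4 and 5 treat the solvers and are not needed for the main theorem. Section 6 concludes the paper.

## 2. Preliminaries

### 2.1. Riemannian subdifferential and phase variables

We regard complex matrices as a real Euclidean space, with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^{\mathsf H}Y)$. We write $\operatorname{grad}$ for the Riemannian gradient, and $\partial$, $\partial_{\mathcal R}$ for the Euclidean and Riemannian limiting subdifferentials [13]. Two immediate consequences of their definition suffice for us. The gradient of a smooth minorant at a point of contact is a subgradient. Where a function is smooth, its gradient is its only subgradient.

The function $f$ is smooth on the open set

$$
\Omega=\{U\in\mathcal U_n:\ g_p(U)\ne0\text{ for all }p\}.
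$$

Let $\mathbb T$ be the unit circle in $\mathbb C$. On the compact manifold $\mathcal M=\mathcal U_n\times\mathbb T^n$, consider the polynomial

$$
F(U,z)=\operatorname{Re}\sum_{p=1}^n z_p\,g_p(U),
\qquad\text{so that}\qquad f(U)=\max_{z\in\mathbb T^n}F(U,z).
$$

Call a maximizer $z$ a *phase vector* of $U$. For such a $z$ we have $\operatorname{grad}_zF(U,z)=0$. Also $F(\cdot,z)$ is a minorant of $f$ with contact at $U$, so $\operatorname{grad}_UF(U,z)\in\partial_{\mathcal R}f(U)$. Hence

$$
\|\operatorname{grad}F(U,z)\|=\operatorname{dist}\bigl(0,\partial_{\mathcal R}f(U)\bigr)
\qquad\text{if }U\in\Omega\text{ and }z\text{ is its phase vector}. \tag{2}
$$

The tangent projection at $U$ is $Z\mapsto\frac12(Z-UZ^{\mathsf H}U)$, and the same formula holds on $\mathbb T=\mathcal U_1$. Thus $\|\operatorname{grad}F\|^2$ is also a polynomial on $\mathcal M$.

### 2.2. The curve selection lemma

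A subset of $\mathbb R^N$ is *semialgebraic* if it is a finite union of sets, each given by finitely many polynomial equations and inequalities. We use two textbook results.

**Theorem 2.1** (Tarski–Seidenberg [2, Proposition 2.2.4]). *A subset of $\mathbb R^N$ defined by a finite formula built from polynomial equations and inequalities, logical connectives, and quantifiers over real variables is semialgebraic.*

**Lemma 2.2** (Curve selection [2, Proposition 8.1.13]; see also [17, §3]). *If $S\subseteq\mathbb R^N$ is semialgebraic and $y\in\overline S$, there is a real-analytic map $\gamma:(-1,1)\to\mathbb R^N$ with $\gamma(0)=y$ and $\gamma((0,1))\subseteq S$.*

The next lemma is the core of the proof.

**Lemma 2.3.** *Let $\{w_k\}\subseteq\mathcal M$ be such that $F(w_k)$ is nondecreasing and not eventually constant. Then there are $L>0$ and a nonincreasing sequence of numbers $t_k>0$ such that, for all large $k$, we have $\operatorname{grad}F(w_k)\ne0$ and*

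$$
F(w_{k+1})-F(w_k)\le L\,\|\operatorname{grad}F(w_k)\|\,(t_k-t_{k+1}). \tag{3}
$$

*Proof.* Let $\ell=\lim F(w_k)$, so that $F(w_k)<\ell$ for all $k$. By Theorem 2.1, the set

$$
S=\bigl\{w\in\mathcal M:\ F(w)<\ell,\ \ \|\operatorname{grad}F(w)\|\le\|\operatorname{grad}F(w')\|\ \text{ for all }w'\in\mathcal M\text{ with }F(w')=F(w)\bigr\}
$$

is semialgebraic. Since $\mathcal M$ is compact, $S$ meets every level set $\{F=F(w_k)\}$, and therefore $\overline S$ contains a point $y$ with $F(y)=\ell$. Take $\gamma$ from Lemma 2.2 and put

$$
e(t)=\ell-F(\gamma(t)).
$$

This function is analytic, vanishes at $0$, and is positive on $(0,1)$. After replacing $\gamma(t)$ by $\gamma(t^2)$, its leading Taylor term has a positive coefficient and degree at least two. So $e'>0$ and $e''>0$ on some interval $(0,T]$ with $T<1$. Let $L=\max_{[0,T]}\|\gamma'\|$.

For large $k$ there is a unique $t_k\in(0,T]$ with $F(\gamma(t_k))=F(w_k)$, and $t_{k+1}\le t_k$. The point $\gamma(t_k)$ belongs to $S$ and lies on the same level as $w_k$. The chain rule therefore gives

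$$
0<e'(t_k)\le L\,\|\operatorname{grad}F(\gamma(t_k))\|\le L\,\|\operatorname{grad}F(w_k)\|.
$$

By convexity, $F(w_{k+1})-F(w_k)=e(t_k)-e(t_{k+1})\le e'(t_k)(t_k-t_{k+1})$. This proves (3). ∎

**Remark 2.4.** The lemma makes no assumption on $\|w_{k+1}-w_k\|$. This matters because phase vectors can jump when a contraction approaches zero. An ascent estimate for the matrices thus does not directly give one for the pairs $(U,z)$, as the smooth convergence theorem of [1] would require.

## 3. Subgradient-based Jacobi-type algorithms

We now recall the algorithm of [14] and state its convergence properties. Their proofs are collected in Appendix A.

### 3.1. Jacobi-SubG algorithm

A unit vector $x=(c,s_1,s_2)\in\mathbb R^3$ with $c\ge0$ defines the *rotation*

$$
\Psi=\begin{bmatrix}c&-s\\ \bar s&c\end{bmatrix},
\qquad c=\cos\theta,\quad s=s_1+\mathrm is_2=e^{\mathrm i\varphi}\sin\theta,
$$

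with angle $\theta\in[0,\pi/2]$. It satisfies

$$
\|\Psi-I_2\|_F=2\sqrt{1-\cos\theta}\le2\sin\theta. \tag{4}
$$

For $i<j$, let $G^{(i,j,\Psi)}$ be the identity matrix with $\Psi$ inserted in rows and columns $i,j$. At iteration $k$, put $h_k(\Psi)=f(U_{k-1}G^{(i_k,j_k,\Psi)})$. The subdifferential $\partial h_k(I_2)$ is taken in the coordinates $(s_1,s_2)$.

**Algorithm 1** (Jacobi-SubG [14]). Fix $0<\delta\le2/\sqrt{n(n-1)}$ and $U_0\in\Omega$. For $k=1,2,\dots$:

- **Step I.** Select a pair $(i_k,j_k)$ for which some $\xi_k\in\partial h_k(I_2)$ satisfies $\|\xi_k\|\ge\delta\operatorname{dist}(0,\partial_{\mathcal R}f(U_{k-1}))$.
- **Step II.** Obtain from a solver a candidate rotation $\widehat\Psi_k$ with gain $\widehat\Delta_k=h_k(\widehat\Psi_k)-h_k(I_2)\ge0$.
- **Step III.** If $\widehat\Delta_k=0$, take $\Psi_k=I_2$. Otherwise, let $\Psi_k(t)$ be the candidate with its angle multiplied by $t$. Take $\Psi_k=\Psi_k(t)$ for the first $t$ in the list $1,\frac12,\frac34,\frac78,\dots$ such that
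$$
U_{k-1}G^{(i_k,j_k,\Psi_k(t))}\in\Omega,\qquad h_k(\Psi_k(t))-h_k(I_2)\ge\tfrac12\widehat\Delta_k. \tag{5}
$$
- **Step IV.** Set $U_k=U_{k-1}G^{(i_k,j_k,\Psi_k)}$.

A rotation changes only the two selected contractions, so Step III is exactly Subalgorithm CR of [14].

**Proposition 3.1.** *A pair as in Step I exists for every $U_{k-1}\in\mathcal U_n$. If $U_{k-1}\in\Omega$, then Step III terminates and $U_k\in\Omega$.*

### 3.2. Convergence analysis

The following is the main theorem of [14].

**Theorem 3.2** (Global convergence of Jacobi-SubG). *In Algorithm 1, assume that there is $\varepsilon_{\rm sub}>0$ such that, for all large $k$,*

$$
\widehat\Delta_k\ge\varepsilon_{\rm sub}\operatorname{dist}\bigl(0,\partial h_k(I_2)\bigr)\,\|\widehat\Psi_k-I_2\|_F. \tag{6}
$$

*Then $U_k\in\Omega$ for all $k$, and $\sum_k\|U_k-U_{k-1}\|_F<\infty$. In particular, $U_k$ converges to some $U_*\in\mathcal U_n$.*

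Propositions 4.1 and 5.1 below verify (6) for the solvers of [14], which gives the next result.

**Corollary 3.3** (Convergence for the cumulant objectives). *For the objectives (i) and (ii), real or complex, Algorithm 1 with the corresponding solver from Section 4 or 5 converges from every $U_0\in\Omega$.*

## 4. The subproblems for the fourth-order cumulant tensor case

In this section and the next, fix $U_{k-1}\in\Omega$ and the pair $(i,j)$. The rotated columns $cu_i+\bar su_j$ and $-su_i+cu_j$ are isometric real-linear functions of $x\in\mathbb R^3$. Their contractions $g_i(x)$ and $g_j(x)$ are therefore the values at $(x,\dots,x)$ of $d$-linear maps over $\mathbb R$ of norm at most $\|\mathcal A\|_F$. Up to an additive constant, $h_k$ equals

$$
h(x)=|g_i(x)|+|g_j(x)|.
$$

The identity rotation corresponds to $e_1=(1,0,0)$. Let $\xi$ be the gradient of $h$ there, in the coordinates $(s_1,s_2)$. Then $\|\xi\|\le M:=2d\|\mathcal A\|_F$.

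Denote the candidate by $x^*$, its angle by $\theta$, and its gain by $\Delta$. We shall prove that

$$
\Delta\ge\varepsilon\,\|\xi\|\sin\theta, \tag{7}
$$

where $\varepsilon>0$ depends only on $\mathcal A$ and the fixed parameters of the solver. Call $H$ an *active minorant* if $H\le h$ on the unit sphere, $H(e_1)=h(e_1)$, and $H$ is smooth near $e_1$. Such an $H$ has gradient $\xi$ at $e_1$, and $\Delta\ge H(x^*)-H(e_1)$.

Now consider objective (i). Define the unit vector $r$ and the matrix $R$ by

$$
r=(2c^2-1,\ 2cs_1,\ -2cs_2)^{\mathsf T},\qquad
R=\begin{bmatrix}r_1&r_2-\mathrm ir_3\\ r_2+\mathrm ir_3&-r_1\end{bmatrix}.
$$

The columns of $\Psi$ satisfy $\psi_1\psi_1^{\mathsf H}=\frac12(I+R)$ and $\psi_2\psi_2^{\mathsf H}=\frac12(I-R)$. The contractions $g_i$ and $g_j$ are the values of one real quadratic form at these two matrices. Expanding, and multiplying the constant term by $\|r\|^2=1$, gives

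$$
g_i=r^{\mathsf T}\Gamma r+b^{\mathsf T}r,\qquad
g_j=r^{\mathsf T}\Gamma r-b^{\mathsf T}r,\qquad
h=2\max\{|r^{\mathsf T}\Gamma r|,\ |b^{\mathsf T}r|\}
$$

for a unique real symmetric matrix $\Gamma$ and real vector $b$. Put $\omega=(\Gamma_{12}^2+\Gamma_{13}^2)^{1/2}$.

The solvers CG-R4 (real) and CG-C4 (complex) of [14] have fixed parameters $\varrho,\upsilon>0$ and $0<\tau<1$. They return the identity or one of the following candidates. Their tie-breaking rules play no role here.

**(a) Linear step.** Here $|b_1|>|\Gamma_{11}|$, and $r^*=\operatorname{sign}(b_1)\,b/\|b\|$.

**(b) Eigenvector step.** Here $|\Gamma_{11}|\ge|b_1|$, and $r^*$ is a unit eigenvector of $\Gamma$ for an eigenvalue of largest modulus, with $r_1^*\ge0$. Replacing $\Gamma$ by $-\Gamma$ if necessary, we take this eigenvalue to be positive, and we order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_{\min}$. The step is used only if a spectral test holds. The real test is that $\lambda_1\lambda_2\ge0$ or $\lambda_1+\lambda_2\ge\upsilon\omega$. The complex test, for an ordered orthonormal eigenbasis $r^*,u,v$, is

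$$
\lambda_1>\lambda_3,\qquad \lambda_1+\lambda_3\ge\upsilon\omega,\qquad
\frac{\lambda_1-\lambda_2}{\lambda_1-\lambda_3}\,u_1^2+v_1^2\ge\varrho\,u_1^2. \tag{8}
$$

**(c) Penalized step.** Here $|\Gamma_{11}|\ge|b_1|$, and $x^*$ maximizes $|r^{\mathsf T}\Gamma r|-\tau\bigl(c(|s_1|+|s_2|)+|s|^2\bigr)$ over all rotations.

**Proposition 4.1.** *The candidates of CG-R4 and CG-C4 satisfy (7).*

*Proof.* The claim is trivial for the identity. Note that $r_1^*=\cos2\theta$, and that $r=e_1+(0,2s_1,-2s_2)^{\mathsf T}+O(|s|^2)$ near the identity.

(a) The active minorant $2\|b\|\langle r^*,r\rangle$ gives

$$
\|\xi\|=4\|b\|\sin2\theta\le8\|b\|\sin\theta,\qquad
\Delta\ge2\|b\|(1-\cos2\theta)=4\|b\|\sin^2\theta.
$$

So (7) holds with $\varepsilon=\frac12$.

(b) Since $2|\Gamma_{11}|=h(e_1)>0$, the function $2|r^{\mathsf T}\Gamma r|$ is an active minorant. Thus $\|\xi\|=8\omega$ and $\Delta\ge2(\lambda_1-|\Gamma_{11}|)$.

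If $\Gamma_{11}<0$, then $\lambda_{\min}\le\Gamma_{11}<0<\lambda_1$. Either test yields $\Delta\ge2(\lambda_1+\lambda_{\min})\ge2\upsilon\omega$, so (7) holds with $\varepsilon=\upsilon/4$.

If $\Gamma_{11}>0$, let $B=\lambda_1I-\Gamma$ and $D=\|B\|_2=\lambda_1-\lambda_{\min}$. We have $Br^*=0$, and the component of $e_1$ orthogonal to $r^*$ has length $\sin2\theta$. Hence

$$
\omega\le\|Be_1\|\le D\sin2\theta.
$$

In the real case, $B_{11}=D\sin^22\theta$. In the complex case, $u_1^2+v_1^2=\sin^22\theta$, and (8) gives

$$
B_{11}=(\lambda_1-\lambda_2)u_1^2+Dv_1^2\ge D\max\{\varrho u_1^2,\,v_1^2\}\ge\kappa D\sin^22\theta,
\qquad\kappa=\frac{\varrho}{1+\varrho}.
$$

Setting $\kappa=1$ in the real case, we obtain $\Delta\ge2B_{11}\ge2\kappa\omega\sin2\theta$ in both cases. Since $r_1^*\ge0$, we have $\theta\le\pi/4$ and $\sin2\theta\ge\sin\theta$. So (7) holds with $\varepsilon=\kappa/4$.

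(c) The penalty vanishes at $e_1$, and at $x^*$ it is at least $\tau\sin\theta\,(\cos\theta+\sin\theta)\ge\tau\sin\theta$. With the minorant from (b), maximality gives $\Delta\ge2\tau\sin\theta$. So (7) holds with $\varepsilon=2\tau/M$. ∎

## 5. The subproblems for the third-order cumulant tensor case

In the real case, $h=\max\{|g_i+g_j|,\,|g_i-g_j|\}$. The solver CG-R3 of [14] selects the branch $H$ with $H(e_1)=h(e_1)$ and maximizes $H-\tau|s|$ over all rotations.

In the complex case, the solver CG-C3 works with

$$
\widehat h(x,\alpha,\beta)=\operatorname{Re}\bigl(\alpha g_i(x)+\beta g_j(x)\bigr),\qquad \|x\|=1,\quad\alpha,\beta\in\mathbb T.
$$

It starts from $x=e_1$ with maximizing phases $\alpha,\beta$, and makes a fixed number $N_{\rm in}\ge1$ of block updates. Each update selects one of $x,\alpha,\beta$ whose Riemannian gradient norm is at least a fixed positive fraction of the full gradient norm. A phase is updated by exact maximization. The vector $x$ is updated by the shifted power step

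$$
x^+=\eta/\|\eta\|,\qquad\eta=\nabla_x\widehat h+\gamma_{\rm sh}x,
$$

where $\gamma_{\rm sh}>6C$ and $C=\max\{1,8\|\mathcal A\|_F\}$. The candidate is the last $x$, with its sign changed if $c<0$.

**Proposition 5.1.** *The candidates of CG-R3 and CG-C3 satisfy (7).*

*Proof.* For CG-R3, maximality gives $\Delta\ge\tau\sin\theta$, so (7) holds with $\varepsilon=\tau/M$.

For CG-C3, the function $\widehat h(\cdot,\alpha,\beta)$ comes from a trilinear form of norm at most $2\|\mathcal A\|_F\le C$. On the unit ball, its gradient and Hessian therefore have norms at most $3C$ and $6C$. In particular, $0<\|\eta\|\le\gamma_{\rm sh}+3C$.

We use the standard estimate for shifted power steps [10, 14]. From $\langle\eta,x^+-x\rangle\ge0$ we get

$$
\langle\nabla_x\widehat h,\,x^+-x\rangle\ge\tfrac12\gamma_{\rm sh}\|x^+-x\|^2.
$$

By Taylor's formula, the step increases $\widehat h$ by at least $\sigma\|x^+-x\|^2$, where $\sigma=(\gamma_{\rm sh}-6C)/2>0$.

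Let $\rho^2$ be the sum of the squared lengths of all $x$-steps. Phase updates do not decrease $\widehat h$. Moreover, $h$ is even, and $\widehat h\le h$ with equality at the start. Hence $\Delta\ge\sigma\rho^2$, which settles the case $\xi=0$.

Suppose $\xi\ne0$. The phase gradients vanish at the start, so the first update is an $x$-step. It moves $(s_1,s_2)$ from $0$ to $\xi/\|\eta\|$, whence $\rho\ge\|\xi\|/(\gamma_{\rm sh}+3C)$. By the Cauchy–Schwarz inequality, the final $s$ satisfies $\sin\theta=|s|\le\sqrt{N_{\rm in}}\,\rho$. Thus (7) holds with $\varepsilon=\sigma/\bigl(\sqrt{N_{\rm in}}(\gamma_{\rm sh}+3C)\bigr)$. ∎

## 6. Conclusion

We have given a short proof of the global convergence of Jacobi-SubG for the general model (1), and for the real and complex cumulant models of orders three and four. Once phase variables are introduced, the steps of the algorithm can be compared directly with one analytic arc, whether or not some contractions tend to zero. As in [14], the theorem concerns convergence of the iterates only. Stationarity of the limit does not follow from (6), which allows every candidate to be the identity.

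## Appendix A. Proofs for the Jacobi-SubG algorithm

*Proof of Proposition 3.1.* Let $U=U_{k-1}$, and let $z$ be a phase vector of $U$. Write $\operatorname{grad}_UF(U,z)=UK$ with $K$ skew-Hermitian. By Section 2.1, $\|K\|_F\ge\operatorname{dist}(0,\partial_{\mathcal R}f(U))$.

For every diagonal unitary matrix $\Lambda$, we have $F(U\Lambda,z)\le f(U\Lambda)=f(U)=F(U,z)$. Differentiating at $\Lambda=I$ shows that $K$ has zero diagonal. Hence some pair $i<j$ satisfies

$$
2|K_{ij}|\ge\frac{2\|K\|_F}{\sqrt{n(n-1)}}\ge\delta\|K\|_F.
$$

For this pair,

$$
F(UG^{(i,j,\Psi)},z)=f(U)-2\operatorname{Re}(\overline{K_{ij}}\,s)+O(|s|^2)
$$

is a smooth minorant of $h_k$ with contact at $I_2$. Its gradient, of norm $2|K_{ij}|$, is the subgradient required in Step I.

Now let $U\in\Omega$ and $\widehat\Delta_k>0$. The function $t\mapsto\prod_pg_p(UG^{(i_k,j_k,\Psi_k(t))})$ is analytic on $\mathbb R$ and nonzero at $0$, so it has finitely many zeros in $[0,1]$. The gain of $\Psi_k(t)$ tends to $\widehat\Delta_k$ as $t\to1$. Thus (5) holds for all $t<1$ close to $1$, so Step III terminates with $U_k\in\Omega$. If $\widehat\Delta_k=0$, then $U_k=U\in\Omega$. ∎

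*Proof of Theorem 3.2.* By Proposition 3.1, all iterates lie in $\Omega$, so $\partial h_k(I_2)=\{\xi_k\}$. Let $z_k$ be the phase vector of $U_k$ and put $w_k=(U_k,z_k)$. Then $F(w_k)=f(U_k)$. Step III keeps at least half of the gain and does not increase the angle. With (4), this gives

$$
F(w_k)-F(w_{k-1})\ge\tfrac12\widehat\Delta_k\ge0,\qquad
\|U_k-U_{k-1}\|_F=\|\Psi_k-I_2\|_F\le\|\widehat\Psi_k-I_2\|_F.
$$

If $F(w_k)$ is eventually constant, then eventually $\widehat\Delta_k=0$ and $U_k=U_{k-1}$, and we are done.

Otherwise, put $a=\varepsilon_{\rm sub}\delta/2$. For all large $k$,

$$
a\,\|\operatorname{grad}F(w_{k-1})\|\,\|U_k-U_{k-1}\|_F
\le F(w_k)-F(w_{k-1})
\le L\,\|\operatorname{grad}F(w_{k-1})\|\,(t_{k-1}-t_k).
$$

The left inequality follows from (6), Step I and (2). The right one is Lemma 2.3, which also shows that the gradient is nonzero. Cancelling its norm yields

$$
\|U_k-U_{k-1}\|_F\le\frac La\,(t_{k-1}-t_k).
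$$

The right-hand side telescopes and $t_k>0$, so the step lengths are summable. Hence $\{U_k\}$ is a Cauchy sequence in the closed set $\mathcal U_n$, and it converges there. ∎

*Proof of Corollary 3.3.* Whenever $U_{k-1}\in\Omega$, Propositions 4.1 and 5.1 give (7), with $\varepsilon$ the least of the finitely many constants found there. So $\widehat\Delta_k\ge0$, as Step II requires, and (4) yields (6) with $\varepsilon_{\rm sub}=\varepsilon/2$. By Proposition 3.1 and induction, this holds for every $k$. Theorem 3.2 now applies. ∎
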